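# A Computational Barrier for Bias Bounties: Learnable Groups and Learnable Models Are Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bias bounty pays for a pair: a group on which the deployed model can be improved, and a model that improves it. We ask whether such pairs can be found efficiently whenever the groups and the models can each be learned efficiently. Under the Learning with Errors assumption, they cannot. We construct a group class and a model class that are both agnostically learnable in fully polynomial time on every distribution. Yet there is a population consisting of two groups, each with a perfect model, on which no polynomial time algorithm predicts noticeably better than a coin flip. The result uses no oracles and places no restriction on the output of the algorithm. It shows that efficient agnostic learnability is not closed under exclusive or, or under intersection. More generally, for every $k$, all combinations of $k$ models can be easy to learn while combinations of $k+1$ are hard. It also separates efficient agnostic learning from efficient statistical query learning with a known feature distribution.

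## 1 Introduction

In the bias bounty framework of Globus-Harris, Kearns and Roth [GKR22], a hunter submits a group $g$ and a model $h$ that beats the deployed model on $g$. Accepted pairs are patched into the model, and only a bounded number of patches can occur. If the hunters can search a class $\mathcal G\times\mathcal H$, the final model competes with the best member of $\mathcal H$ on every group in $\mathcal G$. All of the computational difficulty therefore lies in the search.

Ordinary learning algorithms search one class at a time. For this reason [GKR22, Section 4.2.2] ask what can be done with one algorithm for $\mathcal G$ and another for $\mathcal H$, and they obtain a local optimum by alternating between the two. Later algorithms for general classes assume that the two searches can be done jointly [DHL24, Oko26]. This leaves a basic question: *does multi-group fairness carry a computational cost beyond that of learning the groups and learning the models?*

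There is reason to hope that it does not. VC dimension behaves well under composition, and so does approximation by low-degree polynomials, the main tool for efficient agnostic learning. Moreover, hunters may submit arbitrary circuits, so hardness of optimizing over $\mathcal G\times\mathcal H$ does not settle the matter.

We show that the cost can be superpolynomial. Assuming the hardness of Learning with Errors (LWE), we construct classes with the following properties:

- **Groups and models are both easy.** Each class is agnostically learnable to any accuracy $\epsilon$, on every distribution, in time polynomial in the input size and $1/\epsilon$.
- **The bounty cannot be won.** On a certain distribution, one model in $\mathcal H$ is perfect on a group $g\in\mathcal G$ and another is perfect on its complement. Nevertheless, no polynomial time coalition of hunters finds a non-negligible improvement of any form, even if it can query labels.
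- **Each order of intersection is a new problem.** For every $k$, multi-group learning can be easy for intersections of $k-1$ groups and hard for intersections of $k$.
- **Agnostic learning goes beyond statistical queries.** No efficient statistical query algorithm weakly learns our class, even if it knows the feature distribution.

The construction needs a model that cannot be guessed without labels, but can be matched from any labels that correlate with it, however faintly and on whatever subset of the domain. A natural attempt is to put a sealed description of the model into the features, and let the seal open for anyone who presents correlated labels. This is circular, because the seal protects the secret that opens it. The seals available from LWE require a lock that is independent of their contents.

We remove the circularity by splitting the model into levels. The seal for level $j$ contains only the later levels, and it is locked by level $j$ itself. Our main technical step (Theorem 11) shows that any correlation that cannot be captured by memorization lets *some* level be decoded from the later ones. Each level enlarges the domain by a factor $q$, while the learner loses a factor that depends only on the much smaller key length.

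### 1.1 Limitations and Open Questions

Our classes are artificial. They rule out a general theorem, but say nothing about particular classes such as decision trees. Two further limitations suggest open questions.

1. Our learners are improper. They compete with the given class, but their outputs come from a larger class of polynomial description length. This is unavoidable for our example (Remark 17). We do not determine whether a superpolynomial separation is possible when both classes have polynomial VC dimension and polynomial time *exact* empirical risk minimization (ERM).
2. Our lower bound is superpolynomial, and quasipolynomial under a stronger assumption (Remark 16). We do not obtain an exponential bound.

### 1.2 Related Work

Multi-group learning was developed by Blum and Lykouris [BL20], Rothblum and Yona [RY21], and Tosh and Hsu [TH22]. Kearns et al. [KNRW18] and Hébert-Johnson et al. [HKRR18] relate subgroup auditing and multicalibration to agnostic learning of the groups. Their hardness results come from groups that are themselves hard to learn.

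The closest negative result is due to Okoroafor [Oko26], who shows that exact optimization over pairs can be NP-hard when each class has linear time ERM. He notes that this concerns implementing the joint oracle and does not rule out learning by other means. Ardeshir et al. [ADHL26] prove NP-hardness of a related ERM problem, in the tradition of Blum and Rivest [BR92]. Our lower bound applies to every learning algorithm, although our component learners are improper. Positive closure results are known for information-theoretic notions of learnability [ABMS20]. We know of no earlier example of two efficiently agnostically learnable classes whose combination is hard to learn.

Kearns [Kea98] asked whether noise-tolerant learning goes beyond statistical queries. Blum, Kalai and Wasserman [BKW03] gave a separation at constant noise rates. Feldman [Fel17] gave one at all noise rates, using a class that becomes easy for statistical queries once the feature distribution is known. Ours holds at all noise rates with a known feature distribution. Unlike those two it is computational, as are the bounds of Feldman and Kanade [FK12].

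Several of our ingredients come from earlier work. Our seals combine homomorphic encryption with lockable obfuscation, as in Goyal, Koppula and Waters [GKW17] and Wichs and Zirdelis [WZ17]. The private secure sketches of [WZ17] already hide a decoder and use its output as the lock. Reed–Solomon decoding unlocks a secret in the fuzzy vault of Juels and Sudan [JS06], and Holmgren and Wein [HW21] use codes to obtain noise-tolerant algorithms that evade low-degree lower bounds. Placing cryptographic material in the features is a standard device [AK95, BZ16]. The new ingredient is the layered model and its decoding theorem. It lets an acyclic chain of seals handle every distribution on a superpolynomial domain, at every accuracy.

## 2 Preliminaries

Labels lie in $\{\pm1\}$. A *model* is a function $f:\mathcal X\to\{\pm1\}$, and a *group* is a function $g:\mathcal X\to\{0,1\}$. To learn a group means to learn the model $2g-1$. We write $L(\mathcal D,f)=\Pr_{\mathcal D}[f(x)\ne y]$, and $L(D,f)$ for the error on a dataset $D$.

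**Definition 1 (Certificates, following [GKR22]).** The *gain* of a pair $(g,h)$ against a model $f$ is
$$\operatorname{gain}_f(g,h)=\tfrac12\,\mathbb E_{\mathcal D}\big[g(x)(h(x)-f(x))\,y\big].$$
This is the mass of $g$ times the improvement of $h$ over $f$ on $g$. A model $f$ is *$(\epsilon,\mathcal G,\mathcal H)$-Bayes optimal* if no pair in $\mathcal G\times\mathcal H$ has gain above $\epsilon$.

The ListUpdate operation of [GKR22] replaces $f$ by $h$ on $g$. It lowers the error by exactly the gain.

All domains and classes are indexed by a size parameter $q$, which ranges over sufficiently large powers of two. Points have descriptions of length $\operatorname{poly}(q)$. We usually omit the index.

**Definition 2 (Efficient learning).** A class $\mathcal H$ is *efficiently agnostically learnable* if there is an algorithm with the following guarantee. For all $\epsilon,\delta\in(0,1)$ and every distribution $\mathcal D$, given i.i.d. examples, it runs in time $\operatorname{poly}(q,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$ it outputs a circuit $f$ with
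$$L(\mathcal D,f)\le\min_{h\in\mathcal H}L(\mathcal D,h)+\epsilon .$$
A pair $(\mathcal G,\mathcal H)$ is *efficiently multi-group learnable* if the same holds with the conclusion that $f$ is $(\epsilon,\mathcal G,\mathcal H)$-Bayes optimal.

We write $\mathcal H^{(k)}$ for the class of all Boolean functions of at most $k$ members of $\mathcal H$. A random variable $\rho$ is *negligible* if, for every constant $\kappa$, we have $\Pr[|\rho|\ge q^{-\kappa}]\le q^{-\kappa}$ for all large $q$.

We use two sets of published results. The first is weighted list decoding of Reed–Solomon codes.

**Fact 3 ([GS99]; see also [KV03]).** Let $\omega:\mathbb F_q^2\to\mathbb Z_{\ge0}$ and $\lambda\ge1$. A deterministic algorithm, running in time polynomial in $q$, $\lambda$ and $\sum_{a,c}\omega(a,c)$, lists every polynomial $p$ of degree at most $\lambda$ with
$$\sum_a\omega(a,p(a))>\Big(\lambda\sum_{a,c}\omega(a,c)^2\Big)^{1/2}.$$

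The second is cryptographic. We assume that LWE with subexponential modulus-to-noise ratio is hard for polynomial size circuits. "Indistinguishable" always refers to circuits of size polynomial in the security parameter $\lambda$.

**Fact 4.** Under LWE, the following polynomial time primitives exist.

1. *Pseudorandom functions* [GGM86]. There are functions $F_t:\{0,1\}^{\lambda^2}\to\{\pm1\}$, for $t\in\{0,1\}^\lambda$, such that oracle access to $F_t$ for uniform $t$ is indistinguishable from oracle access to a random function.
2. *Leveled homomorphic encryption* [BV11]. For a depth bound $d$ given in unary, there is a semantically secure scheme with deterministic evaluation in which $\mathrm{Dec}_{sk}(\mathrm{Eval}_{pk}(C,\mathrm{Enc}_{pk}(z)))=C(z)$ always holds, for every circuit $C$ of depth at most $d$. The length of the evaluated ciphertext depends on $C$ only through its number of outputs.
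3. *Lockable obfuscation* [GKW17, WZ17], with perfect correctness [GKVW20]. Take a circuit $P$ with $\lambda$ output bits, a lock $\alpha\in\{0,1\}^\lambda$ and a message $z$. Then $\mathrm{Obf}(P,\alpha,z)$ is a program that, on input $u$, returns $z$ if $P(u)=\alpha$ and $\bot$ otherwise. If $\alpha$ is uniform and independent of $(P,z)$, the program is indistinguishable, even given $(P,z)$, from one simulated using only $\lambda$ and the sizes of $P$ and $z$.

## 3 Easy Classes and Unwinnable Bounties

We first state the main theorem and derive its consequences. Section 4 contains its proof.

**Theorem 5.** Assume LWE, and fix any integer $k\ge1$. There is a class $\mathcal H$ of polynomial size circuits, closed under negation, with the following properties.

1. $\mathcal H^{(k)}$ is efficiently agnostically learnable.
2. There is a randomly chosen distribution $\mathcal D^*$ whose labels satisfy $y=h_0(x)h_1(x)\cdots h_k(x)$ for some $h_0,\dots,h_k\in\mathcal H$, and which is hard in the following sense. Suppose a polynomial time algorithm receives a sampler for the feature distribution, queries the labels of any points it chooses, and outputs a circuit $\phi:\mathcal X\to[-1,1]$. Then $\mathbb E_{\mathcal D^*}[\phi(x)y]$ is negligible.

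An algorithm of the kind in part 2 can generate i.i.d. examples, so part 2 covers ordinary learners.

Let $\mathcal G_j$ consist of the intersections of at most $j$ groups of the form $\{x:h(x)=1\}$ with $h\in\mathcal H$. The case $k=1$ of the next theorem answers the question from the introduction.

**Theorem 6.** For the class in Theorem 5:

1. $\mathcal G_k$ and $\mathcal H$ are each efficiently agnostically learnable, and $(\mathcal G_{k-1},\mathcal H)$ is efficiently multi-group learnable.
2. $(\mathcal G_k,\mathcal H)$ is not efficiently multi-group learnable, even for a constant $\epsilon<2^{-k-1}$.
3. Suppose the host and hunters of a bounty on $\mathcal D^*$ run in polynomial time, and together produce a model $f$ and any pair of circuits $(g,h)$. Then $\operatorname{gain}_f(g,h)$ is negligible. Yet with probability $1-o(1)$, some pair in $\mathcal G_k\times\mathcal H$ has gain at least $2^{-k-1}-o(1)$ against $f$.

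*Proof.* Both $\mathcal G_k$ and $\mathcal H$ lie in $\mathcal H^{(k)}$, so they are efficiently agnostically learnable.

To learn $(\mathcal G_{k-1},\mathcal H)$ we use ListUpdate. Given the current model $f$ and $a\in\{\pm1\}$, relabel each example with $\tilde y=-ay$ if $f(x)=a$, and with a fair coin otherwise. For a group $s$, let $\pi_a(s)=\mathbb E[s(x)\tilde y]$. The error of $2s-1$ on the new labels is a constant minus $\pi_a(s)$. Moreover,
$$\pi_a(s)=\operatorname{gain}_f\big(s\cdot\mathbb 1[f=a],\,-a\big),\qquad \operatorname{gain}_f(g,h)=\sum_a\pi_a\big(g\cdot\mathbb 1[h=-a]\big).$$
For $(g,h)\in\mathcal G_{k-1}\times\mathcal H$, both groups in the last sum belong to $\mathcal G_k$.

Run the learner for $\mathcal G_k$ with accuracy $\epsilon/8$ for each value of $a$. If some $(g,h)$ has gain above $\epsilon$, one of the two outputs has $\pi_a(s)>3\epsilon/8$. Estimate both values to within $\epsilon/8$ on fresh data. Update if an estimate is at least $\epsilon/4$, and stop otherwise. Each update lowers the error by at least $\epsilon/8$ and adds polynomially many gates, so there are at most $8/\epsilon$ updates. A union bound over the calls proves part 1.

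For part 3, apply Theorem 5 to $\phi=g(h-f)/2$ and to $\phi=f$. The gain of $(g,h)$ is negligible, and so is $L(\mathcal D^*,f)-1/2$. The $2^k$ groups $\{h_1=s_1,\dots,h_k=s_k\}$, for $s\in\{\pm1\}^k$, partition the domain. On each of them, one of $\pm h_0$ is perfect. The gains of these $2^k$ pairs sum to $L(\mathcal D^*,f)$, which proves part 3. Part 2 follows. ∎

Taking $k=1$, the class $\mathcal H$ is efficiently agnostically learnable, while the exclusive or of two members is not even weakly PAC learnable with membership queries. Intersections of two members are not efficiently agnostically learnable either. If they were, the argument for part 1 would contradict part 2.

The next consequence shows that the learner for $\mathcal H$ must be unusual. A *statistical query* of tolerance $\xi$ is a circuit $\psi(x,y)\in[-1,1]$, and it may be answered by any number within $\xi$ of $\mathbb E[\psi]$.

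**Corollary 7.** Take $k=1$. The class $\mathcal H$ is learnable under random classification noise of any rate $\nu<1/2$, in time polynomial in $q$, $1/\epsilon$ and $1/(1-2\nu)$. No polynomial time statistical query algorithm with inverse polynomial tolerance weakly learns $\mathcal H$, even given a sampler for the feature distribution.

*Proof.* Noise multiplies excess error by $1-2\nu$, so the first claim follows from agnostic learnability.

For the second, suppose there is such an algorithm, with tolerance and final correlation at least $\xi=1/\operatorname{poly}(q)$ and success probability $2/3$. Run it on the feature distribution of $\mathcal D^*$, with $h_1$ as the intended target. Write each query as $\psi_0(x)+y\psi_1(x)$. Answer it with an estimate of $\mathbb E[\psi_0]$, using enough unlabeled samples that with probability $0.9$ all estimates are within $\xi/2$.

These answers are legal as long as $|\mathbb E[\psi_1h_1]|\le\xi/2$. So with probability at least $1/2$, either some $\psi_1$ or the final output is a function $\phi$ with $|\mathbb E[\phi h_1]|\ge\xi/2$. Choose $\phi$ at random from these polynomially many candidates.

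Now relabel examples from $\mathcal D^*$ with random signs of mean $\phi(x)y$. Since $y=h_0h_1$, the correlation of $h_0$ with the new labels is $\mathbb E[\phi h_1]$. Run the agnostic learner with accuracy $\xi/8$. With inverse polynomial probability it returns $f$ with $\mathbb E[f\phi y]\ge\xi/4$. The circuit $f\phi$ contradicts Theorem 5. ∎

## 4 Constructing the Classes

Section 4.1 builds a layered model and proves that correlation with it exposes one of its levels. That part uses no cryptography. Section 4.2 seals the levels and defines $\mathcal H$. Sections 4.3 and 4.4 prove the two parts of Theorem 5.

Throughout, $q=2^\ell$ with $\ell\ge4$, $\mathbb F=\mathbb F_q$, and $\|\cdot\|$ is the Euclidean norm. A pair of integers $(\lambda,r)$ is *admissible* if
$$r\ge2,\qquad \lambda\ge\ell,\qquad \lambda^r\le q .$$
Here $\lambda$ is the key length and $r$ is the number of levels. Since $r\ell\le\lambda^2$, points of $\mathbb F^r$ can be padded into inputs of $F_t$. In Sections 4.1–4.3, the degree of every polynomial bound is independent of $\lambda$ and $r$.

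### 4.1 Models That Are Exposed by Correlation

A sign table $\sigma:\mathbb F\times\mathbb F\to\{\pm1\}$ defines a signed permutation $U_c$ of $\mathbb R^{\mathbb F}$ for each $c\in\mathbb F$:
$$(U_c\Phi)(v)=\sigma(v,c)\,\Phi(v+c).$$
We want tables for which only a few of the $U_c$ can align any two given vectors.

**Definition 8.** A table $\sigma$ is *good* if for all $\Phi,\Psi\in\mathbb R^{\mathbb F}$,
$$\sum_{c}\langle\Psi,U_c\Phi\rangle^2\le10\,\ell^4\,\|\Psi\|^2\|\Phi\|^2 .$$

**Lemma 9.** A uniformly random table is good with probability at least $1-q^{-2}$.

*Proof.* By duality, it suffices to bound the trilinear form
$$\Lambda(\Psi,\beta,\Phi)=\sum_{v,c}\sigma(v,c)\Psi(v)\beta(c)\Phi(v+c)$$
by $\sqrt{10}\,\ell^2\|\Psi\|\|\beta\|\|\Phi\|$.

First take three nonzero vectors with entries in $\{0,\pm1\}$, whose support sizes in increasing order are $s_1\le s_2\le s_3$. Any two of $v,c,v+c$ determine the third. So $\Lambda$ is a sum of at most $s_1s_2$ independent signs, and Hoeffding's inequality gives
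$$\Pr\big[|\Lambda|>\sqrt{10\ell s_1s_2s_3}\big]\le2e^{-5\ell s_3}.$$
At most $(2q+1)^{3s}\le e^{3\ell s}$ triples have $s_3=s$. The bound therefore holds for all triples, except with probability at most $\sum_{s\ge1}2e^{-2\ell s}\le q^{-2}$.

Now let $\Phi$ be arbitrary, with entries of magnitude $n_1\ge\dots\ge n_q$, and put $n_{q+1}=0$. Then $\Phi=\sum_s(n_s-n_{s+1})\zeta_s$, where $\zeta_s$ carries the signs of the $s$ largest entries and is zero elsewhere. Also,
$$\sum_s(n_s-n_{s+1})\sqrt s=\sum_sn_s\big(\sqrt s-\sqrt{s-1}\big)\le\|\Phi\|\sqrt{1+\ln q}\le\sqrt\ell\,\|\Phi\|.$$
Decomposing all three arguments in this way gives the factor $\sqrt{10\ell}\cdot\ell^{3/2}$. ∎

Suppose we know vectors $\Phi_a$ for $a\in\mathbb F$, and an unknown polynomial $p$ makes the vectors $U_{p(a)}\Phi_a$ add up with little cancellation. Algorithm 1 finds $p$. It guesses one of the rotated vectors and measures how well each rotation of the shorter vectors aligns with it.

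> **Algorithm 1: Decode$(\sigma,(\Phi_a)_{a\in\mathbb F})$**
>
> **Input:** A table $\sigma$ and integer vectors $\Phi_a\in\mathbb Z^{\mathbb F}$.
>
> 1. Order $\mathbb F$ as $a_1,\dots,a_q$ so that $\|\Phi_{a_1}\|\ge\dots\ge\|\Phi_{a_q}\|$.
> 2. For each $i\le q$ and $c'\in\mathbb F$:
>    - Set $\omega(a_j,c)=|\langle U_{c'}\Phi_{a_i},U_c\Phi_{a_j}\rangle|$ for $j\ge i$, and $\omega(a_j,c)=0$ for $j<i$.
>    - If the largest weight $\omega_{\max}$ is positive, apply Fact 3 with degree $\lambda$ to the weights $\lfloor q\,\omega/\omega_{\max}\rfloor$.
>
> **Output:** All polynomials found.

Decode runs in time polynomial in its input length. Its list has length $\operatorname{poly}(q)$, because the rounded weights are at most $q$.

**Lemma 10.** Let $\sigma$ be good. If a polynomial $p$ of degree at most $\lambda$ is not on the list returned by Decode, then
$$\Big\|\sum_aU_{p(a)}\Phi_a\Big\|^{4/3}\le\lambda^3\sum_a\|\Phi_a\|^{4/3}.$$

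*Proof.* Consider any weights $\omega$ from step 2. Rounding loses at most $\omega_{\max}/q$ at each of the $q$ points $(a,p(a))$. Since $p$ was not found, Fact 3 gives
$$\sum_a\omega(a,p(a))\le\sqrt\lambda\,\|\omega\|+\omega_{\max}\le2\sqrt\lambda\,\|\omega\|. \tag{1}$$

Write $V_i=U_{p(a_i)}\Phi_{a_i}$, $n_i=\|V_i\|=\|\Phi_{a_i}\|$, and $Z=\sum_in_i^{4/3}$. Use the weights for the index $i$ and the guess $c'=p(a_i)$. Because $\sigma$ is good and the $n_j$ are nonincreasing,
$$\|\omega\|^2\le10\ell^4n_i^2\sum_{j\ge i}n_j^2\le10\ell^4n_i^{8/3}Z .$$
So (1) becomes $\sum_{j\ge i}|\langle V_i,V_j\rangle|\le2\sqrt{10\lambda}\,\ell^2n_i^{4/3}Z^{1/2}$. Summing over $i$,
$$\Big\|\sum_iV_i\Big\|^2\le2\sum_i\sum_{j\ge i}|\langle V_i,V_j\rangle|\le4\sqrt{10\lambda}\,\ell^2Z^{3/2}.$$
Since $\lambda\ge\ell\ge4$, we obtain $\|\sum_iV_i\|^4\le160\lambda^5Z^3\le\lambda^9Z^3$. Taking cube roots finishes the proof. ∎

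We now define the layered model. Fix polynomials $p_1,\dots,p_r$ of degree at most $\lambda$. A point $x\in\mathbb F^r$ determines a walk with $v_0=0$ and $v_j=v_{j-1}+p_j(x_j)$. The model multiplies the signs along this walk:
$$b^\sigma(x)=\prod_{j=1}^r\sigma\big(v_{j-1},p_j(x_j)\big).$$
Let $b_j^\sigma(v,x)$ be the product over steps $j+1,\dots,r$ alone, when the walk is at $v$ after step $j$. In matrix form,
$$b_j^\sigma(\cdot,x)=U_{p_{j+1}(x_{j+1})}\cdots U_{p_r(x_r)}\mathbf 1 .$$
Two properties are immediate.

- **(P1)** For entrywise products of tables, $b^{\sigma\sigma'}=b^\sigma b^{\sigma'}$.
- **(P2)** On the points with a given prefix of length $j$, we have $b^\sigma(x)=\pm b_j^\sigma(v,x)$ for a fixed sign and a fixed $v$. The value of $v$ does not depend on $\sigma$.

Let $w:\mathbb F^r\to\mathbb Z$ be a weight function, which will represent labeled data. For a prefix $u\in\mathbb F^j$, write $x\succeq u$ if $x$ extends $u$, and set
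$$\Phi_u=\sum_{x\succeq u}w(x)\,b_j^\sigma(\cdot,x),\qquad |w|_u=\sum_{x\succeq u}|w(x)| .$$
We say that $(w,\sigma)$ *exposes level $j$* if $p_j$ is on the list Decode$(\sigma,(\Phi_{ua})_{a\in\mathbb F})$ for some $u\in\mathbb F^{j-1}$ with $|w|_u>0$. The vectors $\Phi_{ua}$ depend only on $w$, $\sigma$ and $p_{j+1},\dots,p_r$. So an exposed level can be computed from the later levels.

**Theorem 11.** Let $\sigma$ be good, let $(\lambda,r)$ be admissible, and let $0\le J\le r$. Suppose that $\sum_x|w(x)|\le M$, and that $|w|_u\le\theta M$ for every $u\in\mathbb F^J$. If $(w,\sigma)$ exposes none of the levels $1,\dots,J$, then
$$\Big|\sum_xw(x)b^\sigma(x)\Big|\le q^3\theta^{1/4}M .$$

*Proof.* Let $N_j=\sum_{u\in\mathbb F^j}\|\Phi_u\|^{4/3}$. For $u\in\mathbb F^{j-1}$ we have $\Phi_u=\sum_aU_{p_j(a)}\Phi_{ua}$. For $1\le j\le J$, apply Lemma 10 at every such $u$ with $|w|_u>0$. The remaining prefixes contribute zero, so $N_{j-1}\le\lambda^3N_j$. Hence
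$$N_0\le\lambda^{3r}N_J\le q^3N_J .$$
Each $b_J^\sigma(\cdot,x)$ has norm $\sqrt q$. Therefore
$$N_J\le q^{2/3}\sum_{u\in\mathbb F^J}|w|_u^{4/3}\le q^{2/3}\theta^{1/3}M^{4/3}.$$
Finally, $\sum_xw(x)b^\sigma(x)=\Phi_\emptyset(0)$, and $|\Phi_\emptyset(0)|\le N_0^{3/4}\le q^{11/4}\theta^{1/4}M$. ∎

The domain has $q^r$ points, but neither exponent in the bound depends on $r$. This is what makes the learner fully polynomial.

### 4.2 Sealing the Levels

A learner does not know the later levels, so it cannot run Decode directly. The next lemma lets it run Decode on hidden values and learn them if decoding succeeds. The construction is from [GKW17, WZ17].

**Lemma 12.** Under LWE there are polynomial time algorithms Seal and Open, with Open deterministic, that have the following properties. The parameters $\lambda$ and $d$ are given in unary, and $\alpha\in\{0,1\}^\lambda$.

1. Let $B$ be any output of $\mathrm{Seal}(z,\alpha)$, and let $C$ be a circuit of depth at most $d$ with $\lambda$ outputs. Then $\mathrm{Open}(B,C)$ is $z$ if $C(z)=\alpha$, and $\bot$ otherwise.
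2. If $d$ and $|z|$ are polynomial in $\lambda$, and $\alpha$ is uniform and independent of $z$, then $\mathrm{Seal}(z,\alpha)$ is indistinguishable from $\mathrm{Seal}(0^{|z|},\alpha)$.

*Proof.* Generate encryption keys for depth $d$, and let
$$B=\big(pk,\ \mathrm{Enc}_{pk}(z),\ \mathrm{Obf}(\mathrm{Dec}_{sk},\alpha,z)\big).$$
To open $B$, evaluate $C$ on the ciphertext and give the result to the obfuscated program. This proves part 1.

For part 2, replace the program by its simulation. The secret key is then unused, so the ciphertext can be replaced by an encryption of zeros. Finally, replace the simulation by a real obfuscation with message $0^{|z|}$. ∎

We use the depth bound $d=q^{C_0}$, where the absolute constant $C_0$ is fixed in Section 4.3. For $\alpha\in\{0,1\}^\lambda$, let $p_\alpha$ be the polynomial whose coefficients of $X,\dots,X^\lambda$ are the bits of $\alpha$ and whose other coefficients are zero.

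Call a tuple of tables $\sigma_1,\dots,\sigma_k$ *good* if $\sigma_S=\prod_{i\in S}\sigma_i$ is good for every nonempty $S\subseteq[k]$. For independent random tables, each $\sigma_S$ is uniform. So good tuples exist for all large $q$ by Lemma 9.

**Definition 13 (Tags and the class $\mathcal H$).** Choose an admissible pair $(\lambda,r)$, a good tuple of tables, and strings $t,\alpha_1,\dots,\alpha_r\in\{0,1\}^\lambda$. Set
$$p_j=p_{\alpha_j},\qquad z_j=(t,\alpha_{j+1},\dots,\alpha_r),\qquad B_j\leftarrow\mathrm{Seal}(z_j,\alpha_j).$$
Any string $\tau=(\lambda,r,\sigma_1,\dots,\sigma_k,B_1,\dots,B_r)$ that can arise in this way is a *valid tag*. Valid tags have length at most $q^{C_1}$ for a constant $C_1$.

A *tag* is any string of this format and length with $(\lambda,r)$ admissible, whether valid or not. The domain $\mathcal X$ consists of all pairs $(\tau,x)$ with $\tau$ a tag and $x\in\mathbb F^r$.

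For each valid tag $\tau$, define
$$h_{\tau,i}(\tau,x)=b^{\sigma_i}(x)\quad(1\le i\le k),\qquad h_{\tau,0}(\tau,x)=F_t(x)\prod_{i=1}^kb^{\sigma_i}(x).$$
These models equal $+1$ on points with any other tag. The class $\mathcal H$ consists of all the models $\pm h_{\tau,i}$.

The models are well defined, because a valid tag determines its secrets. Indeed, exactly one constant function opens $B_1$. That constant is $\alpha_1$, and the result is $z_1$. The models have polynomial size circuits.

The product of all $k+1$ models on the tag $\tau$ is $F_t(x)$. In contrast, (P1) shows that for every nonempty proper subset $I\subset\{0,\dots,k\}$,
$$\prod_{i\in I}h_{\tau,i}(\tau,x)=F_t(x)^e\,b^{\sigma_S}(x)\quad\text{for some }e\in\{0,1\}\text{ and nonempty }S\subseteq[k]. \tag{2}$$
If $0\notin I$, take $e=0$ and $S=I$. Otherwise take $e=1$ and $S=[k]\setminus I$.

### 4.3 Learning Combinations of $k$ Models

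The learner treats each frequent tag separately. It tries to open every seal and keeps the earliest one that opens. This reveals the later levels. The earlier levels are replaced by a lookup table on frequent prefixes, and Theorem 11 shows that little is lost on the other prefixes.

Fix a dataset $D$ of $m$ examples and a parameter $\eta\in(0,1)$. Let $D_\tau$ be the examples with tag $\tau$, let $m_\tau=|D_\tau|$, and set
$$\theta=\Big(\frac{\eta}{2^kq^3}\Big)^4 .$$
A prefix is *heavy* for $\tau$ if more than $\theta m_\tau$ examples in $D_\tau$ extend it. Let $D_\tau^J$ be the examples in $D_\tau$ whose prefix of length $J$ is not heavy. For $e\in\{0,1\}$, define
$$w^{J,e}(x)=F_t(x)^e\sum_{((\tau,x),y)\in D_\tau^J}y .$$

A *probe for level $j$* is a circuit specified by the following choices:

- values $J\in\{0,\dots,r\}$ and $e\in\{0,1\}$, and a nonempty set $S\subseteq[k]$;
- a prefix $u$ of length $j-1$ that occurs in $D_\tau$;
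- a position in the output list of Decode.

The data and the tables are hardwired. On input $z_j$, the probe computes the vectors $(\Phi_{ua})_a$ for $(w^{J,e},\sigma_S)$ and runs Decode. If the polynomial in the chosen position has the form $p_\alpha$, it outputs $\alpha$. Otherwise it outputs $0^\lambda$. The input $z_j$ contains everything needed for this computation.

There are $m\cdot\operatorname{poly}(q)$ probes, each of size $\operatorname{poly}(q,m)$. A probe processes the examples in parallel, adds the results in a binary tree, and runs Decode on $q^2$ integers of magnitude at most $m$. So when $m<2^\lambda$, its depth is at most $q^{C_0}$ for an absolute constant $C_0$. Probes do not involve the seals, so this choice of $C_0$ is not circular.

When $m\ge2^\lambda$, we instead use the $2^\lambda$ constant circuits as probes. In both cases, for a valid tag:
$$\text{if some }(w^{J,e},\sigma_S)\text{ exposes level }j,\text{ then some probe opens }B_j. \tag{3}$$

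> **Algorithm 2: OpenAndFit$(D,\eta)$**
>
> For each tag $\tau$ with $m_\tau>\eta m/k$:
>
> 1. Run $\mathrm{Open}(B_j,C)$ for every $j\le r$ and every probe $C$ for level $j$. Treat outputs of the wrong length as $\bot$.
> 2. If nothing opens, set $J=r$. Otherwise let $j$ be the smallest level that opens, and set $J=j-1$. Recover $z_j$ and $\alpha_j=C(z_j)$ from a successful probe. These give $t$ and $p_{J+1},\dots,p_r$.
> 3. On each heavy prefix of length $J$, use the rule with the fewest errors among
> $$x\mapsto T\big(F_t(x),b_J^{\sigma_1}(v,x),\dots,b_J^{\sigma_k}(v,x)\big),\qquad v\in\mathbb F,\quad T:\{\pm1\}^{k+1}\to\{\pm1\}.$$
> If $J=r$, use only the constant rules.
> 4. On all other points with tag $\tau$, predict the majority label of $D_\tau^J$.
>
> On all remaining tags, predict the majority label of their examples, pooled together.
>
> **Output:** The resulting model $f$.

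**Theorem 14.** On every dataset, OpenAndFit runs in time $\operatorname{poly}(q,m,1/\eta)$ and returns a model $f$ with
$$L(D,f)\le\min_{f^*\in\mathcal H^{(k)}}L(D,f^*)+2\eta .$$
The model has a description of length $\operatorname{poly}(q)/\eta^5$, independent of $m$. Consequently, $\mathcal H^{(k)}$ is efficiently agnostically learnable.

*Proof.* The time bound follows from the number and size of the probes, since $k$ is constant. At most $k/\eta$ tags are processed. Each has at most $1/\theta$ heavy prefixes of length $J$, and each rule takes $\operatorname{poly}(q)$ bits. This gives the description bound.

Fix $f^*\in\mathcal H^{(k)}$. Define the *score* of a model on a set of examples as the sum of its predictions times the labels. We compare the scores of $f$ and $f^*$ in four cases.

*Unprocessed tags.* Outside at most $k$ tags, $f^*$ equals a single constant. Those of the $k$ tags that are unprocessed contain at most $\eta m$ examples in total. So the majority label loses at most $2\eta m$ in score.

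*Processed tags that are invalid.* Here $f^*$ is constant. Steps 3 and 4 consider both constants on every part, so they lose nothing, whatever the seals return.

*Heavy prefixes of a processed valid tag.* By Lemma 12, the values recovered in step 2 are correct. By (P2), the restriction of $f^*$ to a prefix of length $J$ is one of the rules in step 3. If $J=r$, the prefix is a single point and a constant suffices. Again nothing is lost.

*The examples $D_\tau^J$ of a processed valid tag.* None of $B_1,\dots,B_J$ opened. By (3), no pair $(w^{J,e},\sigma_S)$ exposes any of the levels $1,\dots,J$. Theorem 11 with $M=m_\tau$ gives, for all $e$ and all nonempty $S$,
$$\Big|\sum_xw^{J,e}(x)\,b^{\sigma_S}(x)\Big|\le q^3\theta^{1/4}m_\tau=2^{-k}\eta\,m_\tau . \tag{4}$$
On this tag, $f^*$ is a Boolean function of at most $k$ of the models $h_{\tau,0},\dots,h_{\tau,k}$. Its Fourier expansion in these models has at most $2^k$ terms, with coefficients in $[-1,1]$. Every nonconstant term has the form (2), so (4) bounds its score on $D_\tau^J$. The constant term scores no more than the majority label. So step 4 loses at most $\eta m_\tau$.

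The total loss in score is at most $3\eta m$. The loss in empirical error is therefore at most $3\eta/2$.

For the last claim, the output always lies in a fixed class of cardinality $2^{\operatorname{poly}(q)/\eta^5}$. Take $m=\operatorname{poly}(q)\,\eta^{-7}+O(\eta^{-2}\log(1/\delta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the empirical errors of all these models, and of the best member of $\mathcal H^{(k)}$, are within $\eta$ of their true errors. The excess error is then at most $4\eta$. Set $\eta=\epsilon/4$. ∎

### 4.4 Hardness of Combining $k+1$ Models

When all $k+1$ models are multiplied, the walk cancels. The labels then carry no information about the locks, and the seals can be removed one at a time.

For a positive integer $\kappa$, let $r=4\kappa+1$ and $\lambda=\lfloor q^{1/r}\rfloor$. This pair is admissible for large $q$. Fix a good tuple of tables, choose $t,\alpha_1,\dots,\alpha_r$ independently and uniformly, and generate a tag $\tau$ as in Definition 13. Let $\mathcal D_\kappa$ be the distribution of $((\tau,x),y)$, where $x$ is uniform in $\mathbb F^r$ and
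$$y=\prod_{i=0}^kh_{\tau,i}(\tau,x)=F_t(x).$$
The tag describes the sampler for the features. The same product equals $+1$ on all other tags, so label queries there reveal nothing.

**Theorem 15.** For every $\kappa$ there is a $q_\kappa$ such that the following holds for all $q\ge q_\kappa$. Let $A$ be a randomized circuit of size at most $q^\kappa$ that receives $\tau$, has oracle access to $F_t$, and outputs a circuit $\phi:\mathcal X\to[-1,1]$. Then $\rho=\mathbb E_{\mathcal D_\kappa}[\phi\,y]$ satisfies
$$\Pr\big[|\rho|\ge q^{-\kappa}\big]\le q^{-\kappa}.$$

*Proof.* For each $q$, let $A$ be the circuit that maximizes this probability. Consider an experiment that runs $A$, draws independent uniform $x,x'\in\mathbb F^r$, and outputs a random sign with mean
$$\phi(\tau,x)\,\phi(\tau,x')\,F_t(x)\,F_t(x').$$
Its expected output is $\mathbb E[\rho^2]$. Since $r$ is constant and $q<(\lambda+1)^r$, both the size of the experiment and the depth bound $d$ are polynomial in $\lambda$.

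In hybrid $j$, replace $B_1,\dots,B_j$ by seals of zero strings of the same lengths, keeping their locks. Hybrid $0$ is the real experiment.

In hybrid $j-1$, the string $\alpha_j$ is used only as the lock of $B_j$. Its other occurrences were in $z_1,\dots,z_{j-1}$, which have been erased, and the labels depend only on $t$. So $\alpha_j$ is uniform and independent of $z_j$, of the other seals, and of the labels. By Lemma 12, hybrids $j-1$ and $j$ are indistinguishable.

In hybrid $r$, the tag is independent of $t$. We may therefore replace $F_t$ by a random function. Unless $A$ queried $x$ or $x=x'$, the label of $x$ is then an independent fair sign. The expected output is at most $(q^\kappa+1)/q^r$.

These $r+1$ replacements change the expected output by less than any inverse polynomial in $q$. So for all large $q$,
$$\mathbb E[\rho^2]\le3q^{\kappa-r}=3q^{-3\kappa-1}.$$
Markov's inequality gives $\Pr[|\rho|\ge q^{-\kappa}]\le3q^{-\kappa-1}\le q^{-\kappa}$. ∎

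*Proof of Theorem 5.* Part 1 is Theorem 14. For part 2, we may take the thresholds $q_\kappa$ to be strictly increasing. Let $\kappa(q)$ be the largest $\kappa$ with $q_\kappa\le q$, and set $\mathcal D^*=\mathcal D_{\kappa(q)}$. Its labels are a product of $k+1$ members of $\mathcal H$, because $\mathcal H$ includes every admissible choice of $(\lambda,r)$. Since $\kappa(q)\to\infty$, Theorem 15 eventually applies to every polynomial time algorithm and shows that its correlation is negligible. ∎

**Remark 16.** Suppose that, for some $\gamma\in(0,1)$, circuits of size $2^{\lambda^\gamma}$ have advantage at most $2^{-\lambda^\gamma}$ against the pseudorandom functions and against the seals, for all $d,|z|\le2^{\lambda^{\gamma/2}}$. Then the proof of Theorem 15 applies with $\lambda=\lceil\ell^{3/\gamma}\rceil$ and the largest admissible $r$ of the form $4\kappa+1$. The lower bound becomes $q^{\Omega(\log q/\log\log q)}$.

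**Remark 17.** The obstruction is purely computational. On any $n$ points, $\mathcal H$ induces at most $2((k+1)n+1)$ labelings, so its VC dimension is constant. For $k=1$ it is at most $4$. This also explains why the learner must be improper. An efficient exact ERM algorithm could list all of these labelings by extending them one point at a time. One could then learn the product by trying every $(k+1)$-tuple.

## References

[ABMS20] N. Alon, A. Beimel, S. Moran, U. Stemmer. Closure properties for private classification and online prediction. COLT 2020.

[ADHL26] N. Ardeshir, S. Deng, D. Hsu, J. Liu. Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922.

[AK95] D. Angluin, M. Kharitonov. When won't membership queries help? JCSS, 1995.

[BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.

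[BL20] A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS 2020.

[BR92] A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. Neural Networks, 1992.

[BV11] Z. Brakerski, V. Vaikuntanathan. Efficient fully homomorphic encryption from (standard) LWE. FOCS 2011.

[BZ16] M. Bun, M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC 2016.

[DHL24] S. Deng, D. Hsu, J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. arXiv:2406.05287.

[Fel17] V. Feldman. A general characterization of the statistical query complexity. COLT 2017.

[FK12] V. Feldman, V. Kanade. Computational bounds on statistical query learning. COLT 2012.

[GGM86] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. JACM, 1986.

[GKR22] I. Globus-Harris, M. Kearns, A. Roth. An algorithmic framework for bias bounties. FAccT 2022. arXiv:2201.10408.

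[GKVW20] R. Goyal, V. Koppula, S. Vusirikala, B. Waters. On perfect correctness in (lockable) obfuscation. TCC 2020.

[GKW17] R. Goyal, V. Koppula, B. Waters. Lockable obfuscation. FOCS 2017.

[GS99] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inf. Theory, 1999.

[HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.

[HW21] J. Holmgren, A. Wein. Counterexamples to the low-degree conjecture. ITCS 2021.

[JS06] A. Juels, M. Sudan. A fuzzy vault scheme. Designs, Codes and Cryptography, 2006.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[KNRW18] M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. ICML 2018.

[KV03] R. Koetter, A. Vardy. Algebraic soft-decision decoding of Reed–Solomon codes. IEEE Trans. Inf. Theory, 2003.

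[Oko26] P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916.

[RY21] G. Rothblum, G. Yona. Multi-group agnostic PAC learnability. ICML 2021.

[TH22] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML 2022.

[WZ17] D. Wichs, G. Zirdelis. Obfuscating compute-and-compare programs under LWE. FOCS 2017.
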